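\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\whp}{\textbf{whp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Local consistency implies satisfiability of random CSPs\\ up to the orientability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constraint language is $t$-consistent if any $t$ constraints on a variable can be satisfied by one value of that variable, whatever the values of the others. Its instances of width at most $t$ are backtrack-free. We prove that for every fixed finite $t$-consistent language of arity $k\ge2$, with $(k,t)\ne(2,1)$, random instances stay satisfiable up to the $t$-orientability threshold of random hypergraphs. No larger density works for all such languages. For large $t$, this threshold is asymptotically $k$ times the density at which the width exceeds $t$. We prove the same factor $k$ on $n$ variables when $t$ is of order $\ln n$ and the language and domain have polynomial size, under a smoothness condition that is automatic for domains of size at most $n^\beta$, $\beta<1/2$. The ratio $k$ between the satisfiability and backtrack-freeness thresholds of Model RB/RD is the extreme case of this result.
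\end{abstract}

\section{Introduction}

A classical way to show that a constraint satisfaction problem (CSP) has a solution is to combine a local property of its constraints with a structural property of its hypergraph. Suppose that each variable can satisfy any $t$ of its constraints, whatever the values of the other variables. Suppose also that the hypergraph has width at most $t$, so that in some ordering each variable is the last one in at most $t$ constraints. Then a solution can be built without backtracking. The argument goes back to Freuder \cite{F}, and this form of it is due to Li, Liu and Xu \cite{LLX}.

Li, Liu and Xu used it to locate the threshold $r_{bf}$ of backtrack-freeness in Model RB and Model RD. They noticed that $r_{bf}$ is exactly $1/k$ of the satisfiability threshold $r_{cr}$ of Xu and Li \cite{XL}, where $k$ is the arity. The two numbers came from separate calculations. They suggested that satisfiability thresholds might in general be reducible to local properties.

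Here we prove such a reduction and determine its exact strength. \emph{On random instances, width can be replaced by orientability.} It is enough that the constraints can be given to their variables with at most $t$ for each, even when the resulting dependencies are full of cycles. We prove this in two settings.

The first is a fixed finite $t$-consistent language with $cn$ constraints, where $(k,t)\ne(2,1)$. Random instances are satisfiable for every $c$ below the $t$-orientability threshold $c_{k,t}$, and for every larger $c$ some such language fails (Theorem \ref{thm:fixed}). No symmetry or algebraic structure is assumed. As $t$ grows, $c_{k,t}\sim t$, whereas the width argument stops at about $t/k$.

The second has $t=\lfloor r_0\ln n\rfloor$ and $rn\ln n$ constraints, with polynomially many relations on a polynomial domain. The width argument needs $r<r_0/k$. We prove satisfiability for all $r<r_0$, provided that adding one constraint to fewer than $t$ others never divides the number of available values by more than $n^\beta$, where $\beta<1/2$ (Theorem \ref{thm:growing}). This applies to Model RB/RD, whose satisfiability threshold thus follows from a local property of its relations.

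The closest earlier results concern $t=1$ and constraints in which each variable is determined by the others. The threshold is $c_{k,1}$ for XORSAT \cite{DM,D,PS} and for linear equations over finite fields \cite{ACGM}. Connamacher and Molloy \cite{CM} and Gao and Morrison \cite{GM} proved the same for certain uniquely extendible constraints. These proofs rest on moment calculations for the particular model or on linear algebra. Walzer \cite{W} closed the gap between width and orientability by changing the random hypergraph to a spatially coupled one. As far as we know, for the usual random instances and general consistent languages, no bound beyond the width was known.

Our proofs have two parts. An orientation lets each variable choose its value as a function of a few others, and a fixed point of these functions is a solution. Brouwer's theorem and a second moment bound that needs no optimization give an approximate fixed point with probability $e^{-o(n)}$. We then show that consistency raises such a probability to $1-o(1)$, and removes all violations.

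Several ideas are borrowed. Achlioptas and Vorobyev \cite{AV} also pass from near-solutions of probability $e^{-o(n)}$ in a typed configuration model to exact solutions, for random $k$-SAT. Replacing short clauses by random longer ones goes back to Friedgut \cite{Fr}. Its quantitative form, and its combination with deleting a variable, come from the work on $k$-SAT of Carenini, OpenAI and Panchenko \cite{C,O,P}; see \cite[Section 1.7]{AV}. We also use conditioning on local types as in \cite{BC}, the auction of \cite{DGS}, and the choice of a spread link as in \cite{ALWZ}. We prove the versions that we need.

Section \ref{sec:pre} contains definitions and known results. Section \ref{sec:csp} proves the thresholds, using results on orientations and fixed points from Section \ref{sec:graph}. Section \ref{sec:open} discusses implications and limits.

\section{Preliminaries}\label{sec:pre}

Let $D$ be a domain of size $d$ and let $k\ge2$. A \emph{language} is a probability distribution $\mu$ on relations $R\subseteq D^k$. The random instance $\phi(n,m,\mu)$ has $n$ variables and $\lfloor m\rfloor$ independent constraints. Each applies a relation drawn from $\mu$ to a uniformly random list of $k$ distinct variables. An event holds \whp\ if its probability tends to $1$ as $n\to\infty$.

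Fix a position of a relation and values in all other positions. The set of values allowed in that position is a \emph{row}. The rows of $\mu$ are those of the relations in its support, together with $D$. The language is \emph{$t$-consistent} if any $t$ rows, not necessarily distinct, have a common value. All its instances are then variable-centered $t$-consistent in the sense of \cite{LLX}. A $t$-consistent language is \emph{$\Lambda$-smooth} if
\[
|A_1\cap\dots\cap A_j|\ge |A_1\cap\dots\cap A_{j-1}|/\Lambda
\]
for all $j\le t$ and all rows $A_1,\dots,A_j$, the empty intersection being $D$. Every $t$-consistent language is $d$-smooth. We work in two settings.

\begin{itemize}
\item \emph{Fixed setting.} Here $k$, $t\ge1$, $D$ and a $t$-consistent $\mu$ do not depend on $n$, and $(k,t)\ne(2,1)$.
\item \emph{Growing setting.} Here $k$, $r_0>0$ and $0<\beta<1/2$ are constants, and $t=\lfloor r_0\ln n\rfloor$. The language depends on $n$ and is $t$-consistent and $n^\beta$-smooth. Its domain and its support have size $n^{O(1)}$.
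\end{itemize}
The pair $(2,1)$ must be excluded. Graph $2$-coloring is $1$-consistent, and at every positive density an odd cycle appears with probability bounded away from zero.

Model RB and Model RD \cite{XL} have $d=n^\alpha$ and $m=rn\ln n$, with an independent random relation for each constraint. In Model RB the relation is a uniform set of $(1-p)d^k$ tuples. In Model RD it contains each tuple independently with probability $1-p$. As usual, $d$ and $(1-p)d^k$ are treated as integers. Put $r_{cr}=-\alpha/\ln(1-p)$. We quote the following for comparison only.

\begin{thm}[\cite{LLX}]
A random $k$-uniform hypergraph with $rn\ln n$ hyperedges has width $(1+o(1))kr\ln n$ \whp. Model RB/RD is \whp\ backtrack-free if $r<r_{cr}/k$, and \whp\ not if $r>r_{cr}/k$.
\end{thm}

A hypergraph is \emph{$t$-orientable} if each hyperedge can be given to one of its nodes so that no node gets more than $t$. By Hall's theorem, this holds if and only if every node set $W$ spans at most $t|W|$ hyperedges. Write $\Po(\xi)$ for a Poisson variable with mean $\xi$, and put $P_j(\xi)=\Pr(\Po(\xi)\ge j)$.

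\begin{thm}[\cite{CSW,FR,D,FKP,L}]\label{thm:orient}
Let $k\ge2$, $t\ge1$ and $(k,t)\ne(2,1)$. Let $\xi$ be the positive solution of $\xi P_t(\xi)=ktP_{t+1}(\xi)$, and put
\[
c_{k,t}=\frac{\xi}{kP_t(\xi)^{k-1}}.
\]
A uniformly random $k$-uniform hypergraph with $n$ nodes and $\lfloor cn\rfloor$ hyperedges is \whp\ $t$-orientable if $c<c_{k,t}$, and \whp\ not if $c>c_{k,t}$.
\end{thm}

We also need the Efron--Stein inequality and a modified logarithmic Sobolev inequality.

\begin{lem}[{\cite[Theorems 3.1 and 6.6]{BLM}}]\label{lem:blm}
Let $T,T_1,\dots,T_n$ be bounded functions of $n$ independent random objects, where $T_u$ does not depend on the $u$th object. Put $Y_u=T_u-T$. Then $\Var(T)\le\sum_u\E Y_u^2$, and for real $\theta$,
\[
\theta\,\E(Te^{\theta T})-\E e^{\theta T}\ln\E e^{\theta T}
\le\sum_u\E\big(e^{\theta T}(e^{\theta Y_u}-\theta Y_u-1)\big).
\]
\end{lem}

Finally, $\Pr(Z>0)\ge(\E Z)^2/\E Z^2$ for a nonnegative $Z$ with positive mean. Constants may depend on all parameters that do not vary with $n$, and $n$ is always large.

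\section{The exact threshold of satisfiability by consistency}\label{sec:csp}

We first give a sufficient condition for a random instance to be satisfiable \whp. It is stated in terms of some auxiliary constraints, which use a small set of values $D_0\subseteq D$. In the fixed setting $D_0=D$. In the growing setting we take the following set.

\begin{lem}
In the growing setting, some $D_0\subseteq D$ of size $O(\ln n)$ meets the intersection of every two rows.
\end{lem}
\begin{proof}
Let $s=\lfloor t/2\rfloor$, and take any nonempty family of pairs of rows. Let $p_v$ be the fraction of its pairs in which both rows contain $v$. Any $s$ pairs have a common value, so $\sum_vp_v^s\ge1$. Hence $p_v\ge d^{-1/s}=\Omega(1)$ for some $v$. Put $v$ in $D_0$, discard the pairs containing it, and repeat. There are $n^{O(1)}$ pairs at the start, so $O(\ln n)$ steps suffice.
\end{proof}

A \emph{literal} consists of a \emph{label} $a\in D_0$ and a \emph{site}.
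\begin{itemize}
\item If $t\ge2$, put $h=2$. A random site consists of a relation $R$ drawn from $\mu$, a uniform position $i$, and a list of $k-1$ independent uniform variables. The literal states that $R$ holds with $a$ in position $i$ and these variables in the other positions.
\item If $t=1$, put $h=3$. A random site is a uniform variable $w$. The literal states that $w$ has value $a$.
\end{itemize}
A random \emph{clause} is the disjunction of $h$ independent literals with uniform labels. We view it as a constraint with one position for each occurrence of a variable. Its rows are rows of $\mu$ if $t\ge2$, and are nonempty if $t=1$. So adding clauses preserves $t$-consistency, and also smoothness in the growing setting. All arities lie between $h$ and $2k$.

Let $c$ be a constant in the fixed setting, and a constant times $\ln n$ in the growing setting. The instance $\psi(c,\delta)$ has $\Po(cn)$ \emph{basic} constraints, each with a relation from $\mu$ and $k$ independent uniform variables. In addition, random clauses arrive as a Poisson process of rate $1$, and those arriving in $[0,\delta n]$ are included. A constraint is \emph{proper} if no variable occurs in it twice. The proper constraints of $\psi(c,\delta)$ form $\psi^*(c,\delta)$.

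\begin{thm}\label{thm:condition}
In either setting, fix $0<\delta\le1$. There is $\zeta>0$, constant in the fixed setting and at least $(\ln n)^{-O(1)}$ in the growing setting, with the following property. If $\psi^*(c,\delta)$ is satisfiable with probability at least $e^{-\zeta n}$ for all large $n$, then $\psi^*(c,0)$ is satisfiable \whp.
\end{thm}

The proof needs two lemmas. The first finds a member of a set in a random grid.

\begin{lem}\label{lem:grid}
Let $\Omega$ be a finite probability space and let $J>1$. Suppose $\cK\subseteq\Omega^\ell$ has product measure greater than $J^{-(h+1)}$. Then there are a set $I$ of at most $h$ coordinates and a point $\omega_I\in\Omega^I$ with the following property. Draw $s\ge\ell J$ independent points for each coordinate outside $I$. With probability at least $1-2\ell J/s$, one can extend $\omega_I$ to a member of $\cK$ by choosing one of its $s$ points in each such coordinate.
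\end{lem}
\begin{proof}
Choose $I$ and $\omega_I$ to maximize $J^{-|I|}\Pr(\cK\mid\omega_I)$. Comparison with the empty set gives $|I|\le h$. Put $g=\Pr(\cK\mid\omega_I)>0$. By maximality, fixing $i$ further coordinates raises this probability to at most $J^ig$.

Let $f=\ell-|I|$, and let $X$ count the successful choices. Then $\E X=s^fg$. Classifying pairs of choices by the coordinates where they use the same draw gives
\[
\E X^2\le\sum_i\binom fi s^{2f-i}J^ig^2=(\E X)^2(1+J/s)^f .
\]
By Chebyshev's inequality, $\Pr(X=0)\le e^{\ell J/s}-1\le2\ell J/s$.
\end{proof}

Fix a variable $u$, and let $V$ be the set of the other variables. The \emph{star} of $u$ consists of all constraints of $\psi^*(c,\delta)$ containing $u$. Some constraints \emph{kill} a set $S\subseteq D^V$ if no member of $S$, with any value of $u$, satisfies them all. Let $\kappa(S)$ be the probability that the star kills $S$. In particular $\kappa(\emptyset)=1$.

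Our main observation is that a set which is killed by the star with probability $\kappa$ is killed by far fewer than $1/\kappa$ clauses.

\begin{lem}\label{lem:kill}
There are a constant $y_0$ and a number $K\ge1$, constant in the fixed setting and $(\ln n)^{O(1)}$ in the growing setting, such that the following holds for $y_0\le y\le n$. If $\kappa(S)>y^{-5/4}$, then the proper clauses on $V$ arriving in an interval of length $Ky^{0.95}$ kill $S$ with probability at least $1/2$.
\end{lem}
\begin{proof}
Assume $S\ne\emptyset$. We mark $h-1$ \emph{slots} in each constraint of the star, each holding a site on $V$.
\begin{itemize}
\item If $t\ge2$, the slot of a basic constraint holds its relation, the position of $u$ and its other variables. The slot of a clause holds the site of the literal not containing $u$.
\item If $t=1$, the two slots hold the first two variables other than $u$.
\end{itemize}
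The rest of the description of the star, including its size $\Delta$, is its \emph{shape}. Given the shape, the $\ell=(h-1)\Delta$ slots hold independent random sites on $V$, conditioned on properness. This condition has probability $1-O(\Delta/n)$.

The size $\Delta$ is Poisson with mean at most $kc+2k$. Put $\Delta_0=3\ln y/\ln\ln y$ in the fixed setting and $\Delta_0=\ln^2n$ in the growing setting. For large $y_0$, we have $\Pr(\Delta>\Delta_0)\le y^{-5/4}/2$. So we can fix a shape with $1\le\Delta\le\Delta_0$ for which the set $\cK$ of killing vectors of sites has product measure greater than $y^{-5/4}/4$. Define $J$ by $J^{h+1}=4y^{5/4}$. Take $I$ and $\omega_I$ from Lemma \ref{lem:grid}, and call the slots outside $I$ \emph{free}.

We first kill $S$ by literals. Consider any $x\in D^V$. Since $|I|\le h$, at most two constraints have no free slot if $t\ge2$, and at most one if $t=1$. So some value $v\in D_0$ for $u$ satisfies all of these together with $x$.

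For each other constraint we can label the free slots so that, whatever sites fill them, if $x$ satisfies the resulting literals then $(x,v)$ satisfies the constraint. For $t\ge2$, use the label $v$ for a basic constraint, and for a clause use the label that its literal already has. For $t=1$, such labels exist because all rows are nonempty. As $x$ varies, at most $N$ label vectors arise, where $N=|D_0|$ if $t\ge2$ and $N=d^\ell$ if $t=1$.

Put $s=\lceil8\ell JN\rceil$. For each slot and each label, draw $s$ independent sites on $V$. This gives $M=\ell|D_0|s$ literals. By Lemma \ref{lem:grid} and the union bound, with probability at least $3/4$ each of the label vectors has an extension of $\omega_I$ in $\cK$ made of sites drawn for its labels. In that event the $M$ literals kill $S$. Indeed, if $x\in S$ satisfied them all, then $(x,v)$ would satisfy a star from $\cK$.

Next we replace the literals, one at a time, by the proper clauses on $V$ arriving in disjoint intervals of length
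\[
L=(2|D_0|)^h(8M)^{h-1}\ln(8M).
\]
Consider one replacement, of a literal with label $a$. Condition on all other literals and intervals present, and let $S'$ be the part of $S$ that satisfies them. Let $g$ be the probability that the literal kills $S'$.

A clause kills $S'$ if each of its literals does. Choosing the literals in turn, all with label $a$, shows that proper killing clauses on $V$ arrive at rate at least $((g-O(1/n))_+/|D_0|)^h$. Since $M\le n^{5/12+o(1)}$, this rate is at least $(g/(2|D_0|))^h$ when $g\ge1/(8M)$. The interval then kills $S'$ with probability at least
\[
1-e^{-g\ln(8M)}\ge g-\frac1{8M},
\]
by concavity in $g$. The lower bound $g-1/(8M)$ is trivial for smaller $g$. After all replacements, $S$ is killed with probability at least $3/4-1/8$.

The total time is $ML$. This is $J^hy^{o(1)}$ as $y\to\infty$ in the fixed setting, and $J^h(\ln n)^{O(1)}$ in the growing setting. Finally $J^h\le4y^{15/16}$, and $15/16<0.95$.
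\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:condition}]
Only proper constraints are used here. Put $\tau=\delta n$. Start from the basic constraints and add the clauses as they arrive. Let $T$ be the first time at which the instance is unsatisfiable, capped at $\tau$. So $T=0$ if $\psi^*(c,0)$ is unsatisfiable, and $T=\tau$ if $\psi^*(c,\delta)$ is satisfiable.

Define $T_u$ in the same way after removing all constraints containing $u$, and put $Y_u=T_u-T\ge0$. Group the constraints, with their arrival times, by their largest variable. The $n$ groups are independent and $T_u$ does not depend on group $u$, so Lemma \ref{lem:blm} applies.

For $\theta\ge0$, let $\Pr_\theta$ and $\E_\theta$ refer to the law reweighted by $e^{\theta T_u}/\E e^{\theta T_u}$. We claim that
\begin{equation}\label{eq:tail}
\Pr\nolimits_\theta(Y_u>Ky)=O(y^{-5/4})\qquad\text{whenever }y>0\text{ and }\theta Ky\le1,
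\end{equation}
uniformly in $\theta$ and $n$. This is trivial for $y<y_0$ and for $y>n$, so let $y_0\le y\le n$. Let $S_s\subseteq D^V$ be the solution set at time $s$ of the constraints avoiding $u$. Let $T^*$ be the first time at which $\kappa(S_s)>y^{-5/4}$, capped at $\tau$. Then $T^*\le T_u$. If $Y_u>Ky$, then $T<T^*$ or $T_u-T^*>Ky$.

If $T<T^*$, the star kills $S_T$, and hence kills the last set $S_s$ before time $T^*$. The star is independent of the process $(S_s)$, which determines $T_u$. Therefore $\Pr_\theta(T<T^*)\le y^{-5/4}$.

Put $\lambda=Ky^{0.95}$. By Lemma \ref{lem:kill} and the strong Markov property, given the process up to $T^*$, the probability that $T_u-T^*>j\lambda$ is at most $2^{-j}$. Also $\theta\lambda\le y^{-0.05}\le0.1$ for large $y_0$. Since $\E e^{\theta T^*}\le\E e^{\theta T_u}$,
\[
\Pr\nolimits_\theta(T_u-T^*>Ky)\le\sum_{j\ge\lfloor y^{0.05}\rfloor}2^{-j}e^{0.1(j+1)}=O(y^{-5/4}).
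\]
This proves (\ref{eq:tail}).

With $\theta=0$, integrating (\ref{eq:tail}) and using $Y_u\le n$ gives $\E Y_u^2=O(K^{5/4}n^{3/4})$. Hence
\begin{equation}\label{eq:var}
\Var(T)=O(K^{5/4}n^{7/4})=o(\tau^2).
\end{equation}
Now let $\theta>0$, with $\theta K$ below a small constant. By (\ref{eq:tail}),
\[
\E_\theta\min(1,\theta^2Y_u^2)=O((\theta K)^{5/4})
\quad\text{and}\quad
\frac{\E e^{\theta T}}{\E e^{\theta T_u}}=\E_\theta e^{-\theta Y_u}\ge\frac1{2e}.
\]
Moreover $e^{\theta T}(e^{\theta Y_u}-\theta Y_u-1)\le e^{\theta T_u}\min(1,\theta^2Y_u^2)$. Dividing the second inequality of Lemma \ref{lem:blm} by $\theta^2\E e^{\theta T}$, we get
\[
\frac{\partial}{\partial\theta}\Big(\frac{\ln\E e^{\theta T}}\theta\Big)=O(nK^{5/4}\theta^{-3/4}).
\]
Integration from $0$ gives
\[
\frac{\ln\E e^{\theta T}}{\theta}\le\E T+O(nK^{5/4}\theta^{1/4}).
\]
Take $\theta=\theta_1K^{-5}$, with the constant $\theta_1$ so small that the error term is at most $\tau/4$. Put $\zeta=\theta\delta/4$. The hypothesis gives $\E e^{\theta T}\ge e^{\theta\tau-\zeta n}=e^{3\theta\tau/4}$, so $\E T\ge\tau/2$. By (\ref{eq:var}) and Chebyshev's inequality, $T>0$ \whp.
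\end{proof}

Section \ref{sec:graph} supplies assignments with few violations. To use them, let $0<\rho<1$ and keep each constraint of $\psi(c,\delta)$ independently with probability $\rho$. The result is distributed as $\psi(\rho c,\rho\delta)$, and any $z$ given constraints all disappear with probability $(1-\rho)^z$. Thus
\begin{equation}\label{eq:thin}
\begin{split}
&\Pr(\psi^*(\rho c,\rho\delta)\text{ is satisfiable})\\
&\qquad\ge(1-\rho)^z\Pr(\text{some assignment violates at most $z$ constraints of }\psi(c,\delta)).
\end{split}
\end{equation}
We can now prove the main theorems.

\begin{thm}\label{thm:fixed}
Let $k\ge2$ and $t\ge1$ be constants with $(k,t)\ne(2,1)$.
\begin{itemize}
\item[(a)] If $c<c_{k,t}$, then $\phi(n,cn,\mu)$ is satisfiable \whp\ for every fixed $t$-consistent language $\mu$ of arity $k$ on a finite domain.
\item[(b)] If $c>c_{k,t}$, then $\phi(n,cn,\mu)$ is unsatisfiable \whp\ for some such language.
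\end{itemize}
\end{thm}
\begin{proof}
(a) Choose $c<c_1<c_2<c_{k,t}$ and put $\rho=c_1/c_2$. Take $\delta$ from Lemma \ref{lem:near-fixed} for the density $c_2$. By that lemma and (\ref{eq:thin}), for every $\epsilon>0$ the instance $\psi^*(c_1,\rho\delta)$ is satisfiable with probability at least $(1-\rho)^{\epsilon n}n^{-O(1)}$. For small $\epsilon$, Theorem \ref{thm:condition} applies. So $\psi^*(c_1,0)$ is satisfiable \whp. It has at least $cn$ constraints \whp, and the first $\lfloor cn\rfloor$ of them form $\phi(n,cn,\mu)$.

(b) Let $D=\mathbb Z_q^t$. For a uniform $b\in D$, let the relation state that $x_1+\dots+x_k$ agrees with $b$ in at least one coordinate. Each row consists of the values agreeing with a given vector in some coordinate. Any $t$ rows have a common value, since coordinate $i$ can serve the $i$th row.

Apply Lemma \ref{lem:sparse}(b) at a density between $c_{k,t}$ and $c$. It shows that \whp\ some set $W$ spans $e(W)\ge t|W|+\gamma n$ constraints, where $\gamma>0$ does not depend on $q$. Given the hypergraph, the expected number of assignments to $W$ satisfying them is at most
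\[
q^{t|W|}(t/q)^{e(W)}\le t^{cn}q^{-\gamma n}.
\]
This tends to $0$ if $q$ is a large enough constant.
\end{proof}

\begin{thm}\label{thm:growing}
Let $k\ge2$, $r_0>0$ and $0<\beta<1/2$ be constants, and let $t=\lfloor r_0\ln n\rfloor$. Let $\mu=\mu_n$ be a $t$-consistent language of arity $k$, with domain and support of size $n^{O(1)}$. Suppose that $d\le n^\beta$, or more generally that $\mu$ is $n^\beta$-smooth. Then $\phi(n,rn\ln n,\mu)$ is satisfiable \whp\ for every constant $r<r_0$.
\end{thm}
\begin{proof}
Choose $r<r_1<r_2<r_0$ and put $\rho=r_1/r_2$. Apply Lemma \ref{lem:near-growing} and (\ref{eq:thin}) to $\psi(r_2\ln n,1)$. They show that $\psi^*(r_1\ln n,\rho)$ is satisfiable with probability at least $\exp(-n^{1-\Omega(1)})$. By Theorem \ref{thm:condition}, $\psi^*(r_1\ln n,0)$ is satisfiable \whp. It has at least $rn\ln n$ constraints \whp.
\end{proof}

\begin{cor}\label{cor:rb}
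For all constants $\alpha>0$, $0<p<1$ and $k\ge2$, Model RB/RD is \whp\ satisfiable if $r<r_{cr}$, and \whp\ unsatisfiable if $r>r_{cr}$. The bound $r_0$ in Theorem \ref{thm:growing} cannot be increased.
\end{cor}
\begin{proof}
For $r>r_{cr}$, the expected number of solutions $d^n(1-p)^m$ tends to $0$.

Let $r<r_0<r_{cr}$ and $t=\lfloor r_0\ln n\rfloor$, so that $d(1-p)^t\ge n^{\Omega(1)}$. Draw a list of $n^3$ independent relations from the model, and let $\mu$ pick a uniform entry. No entry is used twice in $\phi(n,rn\ln n,\mu)$ \whp. So this instance can be coupled to equal one from Model RB/RD \whp.

A \emph{line} is an entry of the list, a position, and values for the other positions. Fix $j\le t$ distinct lines. Two lines of the same relation share at most one tuple. After discarding at most $t^2$ values, the tuples deciding whether the remaining values lie in the $j$ rows are all distinct. In Model RD, the Chernoff bound shows that the rows have between $d(1-p)^j/2$ and $2d(1-p)^j$ common values, except with probability $\exp(-n^{\Omega(1)})$.

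For Model RB, condition the at most $t$ relations involved on their sizes. This multiplies the failure probability by at most $(d^k+1)^t=e^{O(\ln^2n)}$. There are $e^{O(\ln^2n)}$ choices of lines. So in both models $\mu$ is \whp\ $t$-consistent and $4/(1-p)$-smooth, and Theorem \ref{thm:growing} applies. The last assertion follows by choosing $\alpha$ so that $r_{cr}$ is just above a given $r_0$.
\end{proof}

\section{Orientations and fixed points on random hypergraphs}\label{sec:graph}

In this section we find the approximate solutions used above. We begin with the fixed setting, where a few clauses do not harm orientability.

\begin{lem}\label{lem:sparse}
In the fixed setting the following hold.
\begin{itemize}
\item[(a)] If $c<c_{k,t}$, then for some constant $0<\delta\le1$, the hypergraph of $\psi^*(c,\delta)$ is $t$-orientable \whp.
\item[(b)] If $c>c_{k,t}$, then for some $\gamma=\gamma(k,t,c)>0$, \whp\ some set $W$ spans at least $t|W|+\gamma n$ constraints of $\psi^*(c,0)$.
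\end{itemize}
\end{lem}
\begin{proof}
For $\delta\le1$, the number of proper constraints inside a given set of $w$ variables is Poisson with mean at most $(c+1)n(w/n)^h$. Note that $t(h-1)\ge2$. The probability that some set of size $w\le\eta n$ spans more than $tw$ constraints is at most
\[
\sum_{1\le w\le\eta n}\Big(\frac{en}w\Big)^w\Big(e(c+1)\Big(\frac wn\Big)^{h-1}\Big)^{tw}
\le\sum_{1\le w\le\eta n}\big(O(w/n)\big)^w=o(1),
\]
for a small constant $\eta=\eta(k,t,c)$. Also, \whp\ only $o(n)$ basic constraints repeat the variable set of another. We ignore these when applying Theorem \ref{thm:orient}.

(a) Choose $c<c'<c_{k,t}$ and put $\gamma=(c'-c)\eta^k/3$. Suppose that a set $W$ with $|W|\ge\eta n$ spans more than $t|W|-\gamma n$ proper basic constraints. Raising the density to $c'$ adds at least $2\gamma n$ inside $W$ \whp, and destroys orientability. By Theorem \ref{thm:orient}, \whp\ there is no such $W$. With $\delta=\min(1,\gamma/2)$ there are at most $\gamma n$ clauses \whp, so Hall's condition holds for all sets.

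(b) Choose $c_{k,t}<c'<c$. At density $c'$, \whp\ some set $W$ spans more than $t|W|$ constraints, and $|W|\ge\eta n$ by the first paragraph. Raising the density to $c$ adds at least $(c-c')\eta^kn/2$ constraints inside $W$ \whp.
\end{proof}

An arbitrary orientation could depend on the whole hypergraph. To keep enough randomness, we compute one by a local auction.

Give each variable $t$ \emph{seats}, all of price $0$, and fix an integer $B$. In each round, every constraint without a seat bids for a cheapest seat of its variables, provided that its price is below $B$. Each seat that receives bids dismisses its holder, if any, accepts one bidder, and raises its price by $1$. Let $\deg(u)$ be the number of occurrences of $u$.

\begin{lem}\label{lem:auction}
Suppose an instance with $m$ constraints becomes $t$-orientable on removing $z$ of them. After $B^3$ rounds, the number of constraints without a seat is at most
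\[
z+\frac1B\Big(m+\big(tn\textstyle\sum_u\deg(u)^2\big)^{1/2}\Big).
\]
\end{lem}
\begin{proof}
Prices never fall or exceed $B$, and every seat of positive price is occupied. The price of the seat held by a constraint exceeds that of any other seat of its variables by at most $1$.

Call a constraint \emph{stuck} if it has no seat and all seats of its variables cost $B$. Fix an orientation giving distinct seats $f(C)$ to all but $z$ constraints $C$, and call the other $z$ exceptional. At any time, the total price of the seats $f(C)$ is at most the total price of the occupied seats. A seated nonexceptional constraint contributes at most $1$ more to the second total than to the first. A stuck nonexceptional one contributes $B$ to the first only. A seated exceptional one contributes at most $B$ to the second only. So the stuck nonexceptional constraints outnumber the seated exceptional ones by at most $m/B$. Hence at most $z+m/B$ constraints are stuck.

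There are at most $Btn$ price rises in all. So in some round at most $tn/B^2$ seats receive bids. By Cauchy--Schwarz, that round has at most $(tn\sum_u\deg(u)^2)^{1/2}/B$ bidders. At its start, every constraint without a seat is stuck or is a bidder. The number of seated constraints never falls, so the lemma follows.
\end{proof}

\begin{lem}\label{lem:near-fixed}
In the fixed setting, let $c<c_{k,t}$ and take $\delta$ from Lemma \ref{lem:sparse}(a). For every constant $\epsilon>0$, with probability at least $n^{-O(1)}$ some assignment violates at most $\epsilon n$ constraints of $\psi(c,\delta)$.
\end{lem}
\begin{proof}
Give each variable $u$ a list of $\deg(u)$ \emph{ports}, and attach its occurrences to them in a uniformly random order. Given the list of relations and the degrees, the instance is described by a uniform bijection $\sigma$ from the positions of the constraints to the ports.

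Run the auction for $B^3$ rounds by sending messages between matched positions and ports. In each round, variables announce their prices, constraints send their bids, and variables tell each port whether it now holds a seat. Break ties by the local numbering of positions, seats and ports. The \emph{type} of a position or port is the list of all messages through it, in both directions. The number of types is bounded in terms of $B$ and $t$.

Matched positions and ports have the same type. Conversely, replace $\sigma$ by any bijection that preserves these types. By induction on time, every variable and every constraint receives, and so sends, the same messages as before. Therefore, \emph{given all the types, $\sigma$ is uniform among the type-preserving bijections.}

With probability at least $1/2$, the number of constraints and $\sum_u\deg(u)^2$ are $O(n)$, only $o(n)$ constraints are improper, and the proper ones are $t$-orientable. By Lemma \ref{lem:auction} with a large constant $B$, at most $\epsilon n/2$ constraints then end without a seat. This number is determined by the types. So we may condition on relations, degrees and types for which these bounds on the size, the degrees and the unseated constraints hold.

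Condition also on $\sigma$ at the positions that end up holding a seat. These form a union of types. Each variable now owns at most $t$ known constraints. Let $X$ be the set of remaining positions and $X'$ the set of remaining ports. The map $\sigma:X\to X'$ is still a uniform type-preserving bijection.

For $y\in D^X$, let $F_u(y)$ be the first value of $u$ that satisfies the constraints it owns when their other positions carry the values $y$. It exists by consistency. Different functions $F_u$ depend on disjoint sets of coordinates. Let $G(y)\in D^{X'}$ put $F_u(y)$ on every remaining port of $u$. We look for $y$ close to $G(y)\circ\sigma$.

The \emph{histogram} of a labelling of $X$ or $X'$ records how often each label occurs in each type. Choose a distribution $\pi_i$ on $D$ for each type $i$ occurring in $X$, and draw the coordinates of $y$ independently from these. Let $\pi_i'$ be the expected empirical distribution of $G(y)$ on type $i$. The map $\pi\mapsto\pi'$ is continuous on a product of simplices. By Brouwer's theorem we can choose $\pi=\pi'$.

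Then the histograms of $y$ and $G(y)$ have the same mean. Their entries have variance at most $|X|$ and $\sum_u\deg(u)^2$ respectively. So with probability at least $1/2$ they are within $O(\sqrt n)$ of each other. Given its histogram, $y$ is uniform. Hence there is a class $H$, consisting of all labellings of $X$ with one histogram, in which this closeness holds on a subset $Y$ with $|Y|\ge|H|/2$. For $y\in Y$, alter $O(\sqrt n)$ entries of $G(y)$ to get $G'(y)$ with exactly the histogram of $y$. None of these choices depends on the remaining bijection. Put
\[
Z=|\{y\in Y: G'(y)\circ\sigma=y\}|.
\]

For fixed $y\in Y$, the labelling $G'(y)\circ\sigma$ is uniform in $H$. Thus $\E Z=|Y|/|H|\ge1/2$.

Regard a pair $(y,y')$ as a labelling of $X$ by $D^2$, and let $H_2$ be its histogram class. The pair $(G'(y),G'(y'))\circ\sigma$ is uniform in some histogram class. So it equals $(y,y')$ with probability $0$ or $1/|H_2|$. Each class therefore contributes at most $1$ to $\E Z^2$. There are $n^{O(1)}$ classes, and we conclude that $\Pr(Z>0)\ge n^{-O(1)}$.

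If $y$ is counted by $Z$, give each $u$ the value $F_u(y)$. A seated constraint is satisfied unless it is attached to an altered port. So at most $\epsilon n/2+O(\sqrt n)$ constraints are violated.
\end{proof}

We turn to the growing setting. Orientation is now easy, since each constraint can be given to its first variable. However, there may be too many histograms. We replace them by short samples.

Put $\eta=n^{-(1-2\beta)/5}$ and $s=\lceil\eta n\rceil$. Fix a constant $r<r_0$. By a random relation we now mean that of a random constraint of $\psi(r\ln n,1)$, basic or clause. Its positions other than the first are its \emph{inputs}. Add dummy inputs so that there are always $2k$, and put $\ell=2kt$.

Let $b\in\{1,2\}$ and let $\nu$ be a distribution on $D^b$. Draw $t$ independent random relations, and fill their $\ell$ inputs with independent samples from $\nu$. For each $i\le b$, the $i$th coordinates of the inputs determine $t$ rows. Let $L_i$ be their intersection, which is nonempty. For $v\in D^b$ put
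\[
F(v)=\prod_{i\le b}\frac{\one[v_i\in L_i]}{|L_i|},\qquad Q_\nu(v)=\E F(v).
\]
Then $Q_\nu$ is a probability distribution on $D^b$, continuous in $\nu$. Write $\nu_z$ for the empirical distribution of a list $z$.

\begin{lem}\label{lem:sample}
Suppose $Q_\nu(v)\ge\eta/d^b$. Let $z$ consist of at least $s$ independent samples from $\nu$ and at most one further fixed entry. Then $Q_{\nu_z}(v)\ge(1-\eta)Q_\nu(v)$ with probability at least $1-\eta$.
\end{lem}
\begin{proof}
Say that a filled relation \emph{admits} $v$ if its $i$th row contains $v_i$ for each $i\le b$. Let $a$ be the probability of this. Since $a^t\ge Q_\nu(v)\ge\eta/d^2$, we have $a=\Omega(1)$.

Take any $j$ of the $t$ relations, and define $F^-$ like $F(v)$ but without them. By smoothness,
\[
\one[\text{all $j$ admit }v]\,F^-\le F(v)\le n^{2\beta j}F^- .
\]
The variable $F^-$ is independent of these $j$ relations and their inputs. So conditioning on them multiplies $\E F(v)$ by at most $M^j$, where $M=n^{2\beta}/a$. Let $f$ be the expectation of $F(v)$ given only the $\ell$ inputs. It follows that fixing any $j$ inputs multiplies $\E f=Q_\nu(v)$ by at most $M^j$.

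Let $U$ be the average of $f$ over all ordered choices of $\ell$ random entries of $z$ with distinct indices. Then $\E U=Q_\nu(v)$. A uniform choice contains $j$ given indices with probability at most $(\ell/s)^j$. Classifying pairs of choices by their common indices gives
\[
\E U^2\le(1+M\ell/s)^\ell\,Q_\nu(v)^2 .
\]
By Chebyshev's inequality, the probability that $U<(1-\eta/2)Q_\nu(v)$ is
\[
O\big(M\ell^2/(s\eta^2)\big)=O(\eta^2\ln^2n)\le\eta .
\]
Finally $Q_{\nu_z}(v)\ge(1-O(\ell^2/s))U$, and $\ell^2/s=o(\eta)$.
\end{proof}

\begin{lem}\label{lem:near-growing}
In the growing setting, let $r<r_0$. For some constant $\gamma>0$, with probability at least $\exp(-n^{1-\gamma})$ some assignment violates at most $n^{1-\gamma}$ constraints of $\psi(r\ln n,1)$.
\end{lem}
\begin{proof}
Give each variable $u$ an independent infinite list of random constraints with first variable $u$. The instance consists of the first $j_u$ of each list, where the $j_u$ are independent $\Po(r\ln n+1)$ variables. Since $r<r_0$, the Chernoff bound and Markov's inequality give $\sum_u(j_u-t)_+\le n^{1-\Omega(1)}$ \whp. This event is independent of the lists. So it suffices to treat the instance made of the first $t$ constraints of each list.

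For $x\in D^n$, let $L_u(x)$ be the intersection of the $t$ rows at $u$ when the inputs are read from $x$. Put $p_u(x)=\one[x_u\in L_u(x)]/|L_u(x)|$. These random functions are independent for different $u$, and
\[
\E p_u(x)=Q_{\nu_x}(x_u),\qquad
\E\big(p_u(x)p_u(x')\big)=Q_{\nu_{(x,x')}}(x_u,x'_u),
\]
where $(x,x')$ is regarded as a list of $n$ members of $D^2$.

By Brouwer's theorem, some distribution $\pi$ on $D$ satisfies $Q_\pi=\pi$. Call $u$ \emph{defective} in $x$ if $Q_{\nu_x}(x_u)<(1-\eta)\pi(x_u)$. Draw $x$ from $\pi^n$. The probability that $\pi(x_u)<\eta/d$ is at most $\eta$. So by Lemma \ref{lem:sample}, applied given $x_u$, the variable $u$ is defective with probability at most $2\eta$. The set $Y$ of assignments with at most $4\eta n$ defective variables therefore has $\pi^n(Y)\ge1/2$. Put
\[
Z=\sum_{x\in Y}\ \prod_{u\text{ not defective in }x}p_u(x).
\]
Then $\E Z\ge(1-\eta)^n\pi^n(Y)\ge e^{-O(\eta n)}$.

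For the second moment, fix $x,x'\in Y$ and put $\nu=\nu_{(x,x')}$. By Lemma \ref{lem:sample} and averaging, there is $z\in(D^2)^s$ such that all but $\eta n$ variables $u$ satisfy
\[
Q_\nu(x_u,x'_u)\le g_z(x_u,x'_u),\qquad\text{where}\quad
g_z(v)=\frac{Q_{\nu_z}(v)+\eta/d^2}{1-\eta}.
\]
Let $W$ consist of the exceptions and of the variables defective in $x$ or $x'$. Then $|W|\le9\eta n$. Since $p_u\le1$, the pair contributes at most $\prod_{u\notin W}g_z(x_u,x'_u)$ to $\E Z^2$.

Now sum this bound over all $z$, all $W$ of size at most $9\eta n$, and all pairs in $D^n\times D^n$. The sum over pairs factorizes, and $\sum_vg_z(v)=(1+\eta)/(1-\eta)$. We obtain
\[
\E Z^2\le d^{2s}\,(n+1)^{9\eta n}\,d^{18\eta n}\Big(\frac{1+\eta}{1-\eta}\Big)^n=e^{O(\eta n\ln n)}.
\]
Hence $\Pr(Z>0)\ge e^{-O(\eta n\ln n)}$. If $Z>0$, some assignment satisfies the $t$ constraints of all but $4\eta n$ variables. It violates at most $4\eta tn=n^{1-\Omega(1)}$ constraints.
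\end{proof}

\section{Discussions}\label{sec:open}

We have determined the density up to which $t$-consistency alone makes random instances of a fixed language satisfiable. We have done the same, to first order, for smooth languages of polynomial size with $t$ of order $\ln n$.

The first implication concerns the factor $k$. With $cn$ hyperedges, the threshold for the width to exceed $t$ is that of the $(t+1)$-core, namely $\min_{\xi>0}\xi/(kP_t(\xi)^{k-1})$ \cite{M}. For $k=3$ and $t=2$ this is about $1.553$, while $c_{3,2}$ is about $1.976$. The ratio of the two thresholds tends to $k$ as $t$ grows. The last variables of an ordering must satisfy nearly all their constraints, about $km/n$ each. An orientation shares the constraints evenly, about $m/n$ each. Our theorems say that on random instances the even share is the one that decides what consistency guarantees. By Corollary \ref{cor:rb}, Model RB/RD is satisfiable exactly as far as this guarantee reaches.

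The randomness of the hypergraph is essential. For $t\ge2$, coloring with $t+1$ colors is $t$-consistent, and the complete graph on $t+2$ nodes is $t$-orientable but has no such coloring.

The second implication concerns reducing satisfiability thresholds to local properties. Whenever a counting bound meets the bound from consistency, the threshold follows with no second moment calculation for the model. Corollary \ref{cor:rb} is one example. Another is the uniform distribution on uniquely extendible relations with $k\ge3$ and $d\ge2$. It is $1$-consistent and allows each tuple with probability $1/d$. So Theorem \ref{thm:fixed}(a) and the count in the proof of part (b) give the threshold $c_{k,1}$, as conjectured in \cite{CM}. For other languages our bound can be far from the truth. Random $3$-SAT is only $1$-consistent, and its threshold \cite{AV} is much larger than $c_{3,1}\approx0.918$.

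Our proofs give no efficient algorithm beyond the width threshold. We also do not know whether smoothness can be dropped from Theorem \ref{thm:growing} for domains of size $n^{1/2}$ or more.

\end{document}
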